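# Learning without timestamps in environments with jittered feedback

Claude

*Autonomous unpublished manuscript*

**Abstract** We study learning when state observations reach the agent after unknown, varying delays, out of order and without timestamps. First, consider one trajectory of a finite Markov chain whose stationary probabilities and singular-value gap are bounded below. Let the delays be any sequence that is independent of the trajectory and varies over a range $w$. We give a polynomial-time estimator that recovers the transition matrix from $n$ observations with error $O(\sqrt{(w+\log n)^3/n})$, and we prove that the cube of $w$ is necessary. The estimator extends to decision processes in which random actions generate such a chain. Second, consider an arbitrary finite decision process run in episodes of geometric length, with independent delays drawn from unknown state-dependent laws. If the last observation of each episode is marked, a near-optimal policy can be learned in a polynomial number of episodes that does not depend on the delays. This second result bounds samples, not computation.

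**Keywords** Reinforcement learning · Delayed feedback · Jitter · Markov chain estimation

## 1 Introduction

A model-based learner needs to know which state followed which. When observations travel through a network or a pool of parallel processors, that knowledge is easily lost. Reports overtake one another, and unless each carries the time at which it was made, the agent cannot point to a single transition that it knows took place.

Walsh, Nouri, Li and Littman [17] showed that a known constant delay makes planning NP-hard but leaves the sample complexity of learning polynomial. Their learner matches each observation with the action taken a fixed number of steps earlier. They left open what can be proved when the delay is unknown, and when it varies (*jitter*). Without timestamps, jitter removes the matching on which their argument rests.

Work on random delays usually preserves this matching. It assumes that observations stay in order [10], that delays are observed [1], or that the time index of each observed state is known [6]. Unobserved delays are called *anonymous* and are mostly set aside [13], although they have been analyzed for rewards in bandits [15]. Minimax rates for Markov chains are known for ordered data [18]. The closest work on unordered data is that of Rabbat, Figueiredo and Nowak [16], who fit a chain to shuffled paths by expectation maximization, and of Huang and Schneider [9], who apply moment methods to unordered samples from independent trajectories. We know of no earlier finite-sample guarantee for a single trajectory under unknown reordering.

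This paper shows that the matching is unnecessary, in two settings.

The first is a single stream with no marks of any kind. We assume lower bounds on the chain's stationary probabilities and singular-value gap, and delays that are independent of the trajectory. Jitter $w$ then multiplies the sample complexity of estimating the chain by $w^3$, up to logarithms, and no estimator does better in the worst case (Theorems 1 and 2). Uniformly consistent estimation from $n$ observations is therefore possible exactly when $w=o(n^{1/3})$. No statistical model of the delays is needed. Two sums of lagged covariances survive every such reordering, and a well-conditioned linear equation recovers the chain from them.

The second is exploration in an arbitrary finite environment. Here we assume episodes of geometric length, independent delays, and a mark on the last report of each episode. We obtain a polynomial bound on the number of episodes that is free of the delays (Theorem 4).

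Section 2 defines the two cases, Sect. 3 presents the algorithms, and Sect. 4 analyzes them. We do not settle exploration with no mark at all; Sect. 5 returns to this question.

## 2 Definitions

A finite Markov decision process (MDP) $\langle S,A,P,R,\gamma\rangle$ has a transition matrix $P_a$ for each action and rewards $R:S\to[0,1]$. At time $t$ it emits a *report* containing $s_t$ and $R(s_t)$, which arrives at time $t+k_t$. The report shows neither $t$ nor $k_t$, and simultaneous arrivals are unordered. Every report eventually arrives.

We write $e_x$ for the indicator vector of state $x$. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and
$$\|M\|_{\rm row}=\max_x\|M(x,\cdot)\|_1 .$$
The letters $C$ and $c$ denote positive absolute constants, and $\tilde O$ hides logarithms.

Our results concern the following cases.

**I. Stream.** There is one trajectory $s_1,s_2,\ldots$. The delays lie in $[k,k+w]$ and are *oblivious*: they are fixed in advance, or are random and independent of the states and actions. They are otherwise arbitrary. The learner lists the reports in order of arrival as $Y_1,Y_2,\ldots$, breaking ties at random. Let $\rho(t)$ be the position of report $t$ in this list. Reports made more than $w$ steps apart arrive in their true order, so
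$$|\rho(t)-t|\le w. \tag{1}$$

A transition matrix $P$ belongs to the class $\mathcal C(p,g)$, for $p,g>0$, if it has a stationary distribution $\mu$ with $\min_x\mu(x)\ge p$ and
$$\|Q\|\le 1-g,\qquad\text{where } Q=D^{1/2}(P-\mathbf 1\mu^\top)D^{-1/2},\quad D=\operatorname{diag}(\mu).$$
This *singular-value gap* is a standard measure of mixing for nonreversible chains [8]. For example, every irreducible chain with positive diagonal has a positive gap.

**II. Episodes.** Each episode starts at a known state $s_0$. On entering any state, including the first, it ends with probability $1-\gamma$, independently of everything else. The expected total reward is thus the discounted value. We take $\gamma\ge1/2$, put $H=1/(1-\gamma)$, and call the last time $T$.

A report of state $x$ has an independent delay drawn from an unknown law $q_x$ on the nonnegative integers. The last report is delayed in the same way, but is marked as last. The learner collects all reports before starting another episode.

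A *policy* chooses each action from the past actions and the reports received so far, together with their arrival times. We write $V^*$ for the supremum of the value over such policies. No mixing or reachability condition is imposed in this case.

## 3 Strategies for dealing with missing timestamps

### 3.1 Solutions that do not suffice

The simplest strategy treats consecutive arrivals as transitions. It fails when reports come in batches, because the contents of a batch have the same law under a stationary chain and under its time reversal.

A second strategy waits after every move until the order is clear. This requires an action that freezes the environment.

A third adds the reports in transit to the state. The result is a partially observable process with exponentially many hidden states, and generic learning bounds grow with that number [14]. Learning with hindsight [11] does not apply directly, since the ordered trajectory is never revealed.

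Finally, one could estimate lagged covariances by deconvolving the delay law. This requires a law, and for Gaussian-like laws deconvolution is severely ill-conditioned [7].

### 3.2 A new approach for streams, Lag Moment Estimation (LME)

For a stationary chain, let $x_t=e_{s_t}-\mu$ and $C_m=\mathbb E[x_tx_{t+m}^\top]$. Jitter blurs the individual matrices $C_m$. LME estimates only the two sums
$$F_0=\sum_{m\ne0}C_m,\qquad F_1=\sum_{m\neq 0} m\,C_m .$$

The first sum ignores the lag of each pair, so local reordering does not affect it. In the second, a pair with true lag $m$ is recorded at lag $\rho(t+m)-\rho(t)$. The errors in these recorded lags telescope when summed over $t$, whatever the delays are. Lemma 1 will show that $\mu$, $F_0$ and $F_1$ determine the chain.

**Algorithm 1** Lag Moment Estimation

1. Input: reports $Y_1,\ldots,Y_n$ and an integer window $L$.
2. Let $\hat\mu$ be the empirical distribution, $\hat D=\operatorname{diag}(\hat\mu)$, and $\hat x_i=e_{Y_i}-\hat\mu$.
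3. For $\ell=0,1$, set $\hat F_\ell=\frac1n\sum_{0<|j-i|\le L}(j-i)^\ell\,\hat x_i\hat x_j^\top$.
4. Set $\hat B=I+\hat D^{-1/2}\hat F_0\hat D^{-1/2}$ and $\hat W=\hat D^{-1/2}\hat F_1\hat D^{-1/2}$.
5. Solve the linear equation $\hat B\hat\Omega+\hat\Omega\hat B=2\hat W$ for $\hat\Omega$.
6. Set $\hat Q=I-2(I+\hat B+\hat\Omega)^{-1}$.
7. Return $\hat P=\mathbf 1\hat\mu^\top+\hat D^{-1/2}\hat Q\hat D^{1/2}$.

If $\hat D$ or $\hat B$ is not positive definite, the algorithm returns an arbitrary stochastic matrix. It takes polynomial time and uses only the order of arrival.

### 3.3 A new approach for episodes, Trace R-max

The vector of visit counts $z_\tau=\sum_{t\le\tau}e_{s_t}$ does not depend on the order of the reports. It is an accumulating eligibility trace, and we use it as an instrumental variable. That idea comes from least-squares temporal difference learning [2,3], where the transitions themselves are observed.

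Fix a horizon $h$, a policy $\pi$ and an action $a$. A *probe* of $(\pi,a)$ is an episode in which the learner draws $\sigma$ uniformly from $\{0,\ldots,h-1\}$, follows $\pi$ before time $\sigma$, and plays $a$ from then on. Afterwards it forms
$$U=hH\,\mathbf 1\{T=\sigma\}\,z_\sigma e_{s_T}^\top,\qquad U'=\frac{hH}{\gamma}\,\mathbf 1\{T=\sigma+1\}\,z_\sigma e_{s_T}^\top .$$
Both matrices are observable. The number of reports gives $T$ and the mark gives $s_T$. The vector $z_\sigma$ counts all reports when $T=\sigma$, and all unmarked reports when $T=\sigma+1$.

Let $\hat U,\hat U'$ be the averages over $m$ probes, and let $\Pi$ be Euclidean projection onto the stochastic matrices. Our estimate is any solution of
$$\hat P_a=\Pi\big(\hat P_a-(\hat U\hat P_a-\hat U')\big). \tag{2}$$
A solution exists by Brouwer's theorem. Exploration follows R-max [4].

**Algorithm 2** Trace R-max

1. Input: $\epsilon,\delta$. Set $h,\theta,m$ as in Appendix B. Initially no state is known.
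2. Build a model that uses the stored estimates at known states and makes every other state absorbing, with reward 1 and zero delay.
3. Compute a policy $\pi$ that is optimal for the first $h$ steps of this model.
4. For each action $a$, run $m$ probes of $(\pi,a)$ and solve (2).
5. From the marked reports, estimate each state's expected number of visits $\hat d(x)$ and its delay law, as in Appendix B.
6. If every unknown state has $\hat d(x)<2\theta$, return $\pi$.
7. Declare each unknown state with $\hat d(x)\ge2\theta$ known. Store its reward and its current estimates, and go to Step 2.

## 4 Theoretical analysis of jittered problems

### 4.1 Stream results I: the upper bound

**Theorem 1** *In Case I, let the states follow $P\in\mathcal C(p,g)$ from any initial distribution. Let $n\ge2$ and $L\ge4w+(4/g)\ln n$. Then, for $0<\epsilon\le1$, LME satisfies*
$$\Pr\big[\|\hat P-P\|_{\rm row}>\epsilon\big]\le\frac{C|S|^2}{p^4g^8}\cdot\frac{L^3}{\epsilon^2n}.$$

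The proof uses three lemmas. We show in turn that the moments determine the chain, that they can be estimated, and that the inversion is stable. Throughout, $\lambda=1-g$.

**Lemma 1** *Let $B=I+D^{-1/2}F_0D^{-1/2}$ and $W=D^{-1/2}F_1D^{-1/2}$. Then $B\succeq(g/2)I$. The equation $B\Omega+\Omega B=2W$ has a unique solution, which is antisymmetric, and*
$$Q=I-2(I+B+\Omega)^{-1}.$$
*Moreover, $\|B\|,\|\Omega\|\le2/g$ and $\|W\|\le2/g^2$.*

*Proof* For $m\ge1$,
$$C_m=D(P-\mathbf 1\mu^\top)^m=D^{1/2}Q^mD^{1/2},\qquad C_{-m}=C_m^\top. \tag{3}$$
Let $Z=(I+Q)(I-Q)^{-1}$ be the Cayley transform of $Q$. Expanding in powers of $Q$ gives
$$Z=I+2\sum_{m\ge1}Q^m,\qquad Z^2=I+4\sum_{m\ge1}mQ^m .$$
Hence $B$ is the symmetric part of $Z$, and $Z^2-(Z^\top)^2=4W$. If $\Omega$ is the antisymmetric part of $Z$, then
$$4W=(B+\Omega)^2-(B-\Omega)^2=2(B\Omega+\Omega B).$$

Write an arbitrary vector as $v=(I-Q)u$. Then
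$$v^\top Bv=v^\top Zv=\|u\|^2-\|Qu\|^2\ge\frac{1-\lambda^2}{(1+\lambda)^2}\|v\|^2\ge\frac g2\|v\|^2 .$$
For positive definite $B$, the Lyapunov equation $BX+XB=G$ has the unique solution
$$X=\int_0^\infty e^{-tB}Ge^{-tB}\,dt. \tag{4}$$

The formula for $Q$ follows from $I+Z=2(I-Q)^{-1}$. The norm bounds follow from the two series. ∎

Define the total estimation error
$$\xi=\|\hat\mu-\mu\|_2+\|\hat F_0-F_0\|_F+\|\hat F_1-F_1\|_F .$$

**Lemma 2** *Under the conditions of Theorem 1, suppose that the chain is stationary and $n\ge L^3$. Then $\mathbb E\xi^2\le C|S|^2L^3/(g^2n)$.*

*Proof* Condition on $\rho$, which is independent of the chain. Note that $L\ge1/g$.

Let $X$ be a function of the states up to time $t$, and $X'$ a function of the states from time $t+m$ on, both bounded by 1. The Markov property lets us replace them by $\mathbb E[X\mid s_t]$ and $\mathbb E[X'\mid s_{t+m}]$ in their covariance. So (3) gives
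$$|\operatorname{Cov}(X,X')|\le\lambda^m . \tag{5}$$
The $n$ reports come from distinct times. Therefore $\mathbb E\|\hat\mu-\mu\|_2^2\le2|S|/(gn)$.

*Centering.* Fix $\ell\in\{0,1\}$. Let $c_{ij}=(j-i)^\ell$ when $1\le i,j\le n$ and $0<|j-i|\le L$, and let $c_{ij}=0$ otherwise. Define
$$\tilde F_\ell=\frac1n\sum_{t,t'}c_{\rho(t),\rho(t')}\,x_tx_{t'}^\top,$$
which is $\hat F_\ell$ with $\mu$ in place of $\hat\mu$.

For $\ell=0$, every row and column sum of $(c_{ij})$ is at most $2L$. For $\ell=1$, these sums vanish except at $2L$ indices, where their magnitude is at most $L^2$. In both cases their average magnitude is at most $2L$. Expanding the product gives
$$\|\hat F_\ell-\tilde F_\ell\|_F\le CL\|\hat\mu-\mu\|_2 ,$$
whose mean square is within the claimed bound.

*Bias.* The coefficient of $C_m$ in $\mathbb E\tilde F_\ell$ is
$$\beta_m=\frac1n\sum_t c_{\rho(t),\rho(t+m)} .$$
We compare it with $m^\ell$. By symmetry it suffices to treat $m\ge1$.

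Suppose $m\le L/2$. By (1), the two positions differ by at most $m+2w\le L$, so every observed pair at lag $m$ falls inside the window. The observed pairs include all $t$ with $w<t\le n-w-m$, and at most $2w+m\le L$ others. For $\ell=0$ this gives $|\beta_m-1|\le L/n$.

For $\ell=1$, put $u(t)=\rho(t)-t$. On the interval just described, the summand is $m+u(t+m)-u(t)$. The $u$ terms telescope to a quantity of magnitude at most $2mw$. Consequently
$$|\beta_m-m|\le\frac{mL+2mw+L^2}{n}\le\frac{2L^2}{n}.$$

For $m>L/2$ we use $|\beta_m-m^\ell|\le3m$. Equation (3) gives $\|C_m\|_F\le\lambda^m$. Hence
$$\|\mathbb E\tilde F_\ell-F_\ell\|_F\le\frac{CL^2}{gn}+C\sum_{m>L/2}me^{-gm}\le\frac{CL^2}{gn}+\frac{Ce^{-gL/4}}{g^2}\le\frac{CL^2}{gn}.$$
The square of this quantity is at most $CL^3/(g^2n)$.

*Variance.* We use the classical cumulant calculation for lag-window estimators [5]. Fix an entry of $\tilde F_\ell$, and let $f_t,f'_t$ be the two corresponding coordinates of $x_t$. They are centered and bounded by 1. Then
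$$\operatorname{Cov}(f_tf'_{t'},f_vf'_{v'})=\mathbb E[f_tf_v]\,\mathbb E[f'_{t'}f'_{v'}]+\mathbb E[f_tf'_{v'}]\,\mathbb E[f'_{t'}f_v]+\kappa,$$
where $\kappa$ is the joint fourth cumulant.

Sort the four times and let $m_1,m_2,m_3$ be the successive gaps. Apply (5) across the largest gap. If it is an outer gap, (5) bounds the fourth moment and each of the three products of covariances in $\kappa$. If it is the middle gap, (5) bounds the fourth moment minus one product, and each of the other two products. In either case
$$|\kappa|\le4\lambda^{(m_1+m_2+m_3)/3}.$$
The sum of $|\kappa|$ over all quadruples of observed times is therefore at most $Cn/g^3$.

We have $|c_{ij}|\le L$, $\sum_{ij}|c_{ij}|\le2nL^2$ and $\sum_{m\in\mathbb Z}\lambda^{|m|}\le2/g$. So the entry has variance at most
$$\frac{C}{n^2}\left(\frac{nL^3}{g^2}+\frac{nL^2}{g^3}\right)\le\frac{CL^3}{g^2n}.$$
Summing over the $|S|^2$ entries finishes the proof. ∎

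**Lemma 3** *If $\xi\le cpg^2$, then $\|\hat P-P\|_{\rm row}\le C\xi/(p^{3/2}g^3)$.*

*Proof* Put $\Gamma=\hat D^{-1/2}D^{1/2}$. Both $\Gamma$ and $\Gamma^{-1}$ are within $C\xi/p$ of $I$. We have
$$\hat B-I=\Gamma(B-I)\Gamma+\hat D^{-1/2}(\hat F_0-F_0)\hat D^{-1/2},$$
and a similar identity holds for $\hat W$. By Lemma 1,
$$\|\hat B-B\|\le\frac{C\xi}{pg},\qquad\|\hat W-W\|\le\frac{C\xi}{pg^2}.$$
In particular $\hat B\succeq(g/4)I$. Since $\hat W$ is antisymmetric, so is $\hat\Omega$.

Subtracting the two Lyapunov equations gives
$$\hat B(\hat\Omega-\Omega)+(\hat\Omega-\Omega)\hat B=2(\hat W-W)-(\hat B-B)\Omega-\Omega(\hat B-B).$$
By (4), $\|\hat\Omega-\Omega\|\le C\xi/(pg^3)$.

The matrices $I+B+\Omega$ and $I+\hat B+\hat\Omega$ have symmetric parts at least $I$, so their inverses have norm at most 1. It follows that $\|\hat Q-Q\|\le C\xi/(pg^3)$. The same bound then holds for $G=\Gamma\hat Q\Gamma^{-1}-Q$. Finally,
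$$\hat P-P=\mathbf 1(\hat\mu-\mu)^\top+D^{-1/2}GD^{1/2}.$$
By Cauchy–Schwarz, each row has $\ell_1$ norm at most $\sqrt{|S|}\,\xi+\|G\|/\sqrt p$. Since $|S|\le1/p$, the lemma follows. ∎

*Proof of Theorem 1* The bound is trivial if $n<L^3$. Otherwise, by Lemma 3, an error above $\epsilon$ requires $\xi>c\epsilon p^{3/2}g^3$. For a stationary chain, Lemma 2 and Markov's inequality bound the probability of this event by $C|S|^2L^3/(p^3g^8\epsilon^2n)$. Any other initial distribution increases probabilities by a factor of at most $1/p$. ∎

The proof involves only states within $w$ steps of the $n$ positions used. It therefore applies to any $n$ consecutive reports, provided $P$ governs that stretch of the trajectory. This lets us learn the effect of each action without matching any action to a report.

**Corollary 1** *In Case I, suppose $\bar P=|A|^{-1}\sum_aP_a$ belongs to $\mathcal C(p,g)$. Given $p,g,w$ and $\epsilon,\delta\in(0,1)$, but not $k$, a polynomial-time learner estimates every $P_a$ to row error $\epsilon$, with probability at least $1-\delta$, in*
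$$k+\tilde O\!\left(\frac{|S|^2|A|^2\,(w+1/g)^3}{p^6g^{12}\,\epsilon^2\delta}\right)\ \text{steps}.$$

*Proof* Let $\eta=cpg^2$ and $P'=(1-\eta)\bar P+\eta P_a$. The learner can generate either $\bar P$ or $P'$ by drawing independent random actions. We check that $P'\in\mathcal C(p/2,g/2)$.

Let $\mu,D,Q$ belong to $\bar P$, and let $\mu'$ be stationary for $P'$. Then
$$(\mu'-\mu)^\top D^{-1/2}(I-Q)=\eta\,\mu'^\top(P_a-\bar P)D^{-1/2}.$$
Thus $\|D^{-1/2}(\mu'-\mu)\|_2\le2\eta/(g\sqrt p)$, which gives $|\mu'(x)/\mu(x)-1|\le2cg$. Also,
$$\|D^{1/2}(P'-\mathbf 1\mu'^\top)D^{-1/2}\|\le1-g+\frac{2\eta}{\sqrt p}+\frac{2\eta}{g\sqrt p}\le1-g+4cg .$$
Replacing $D$ by $\operatorname{diag}(\mu')$ multiplies this norm by at most $1+Ccg$. For small $c$ the claim follows.

Run one phase for $\bar P$ and one for each $P'$, discarding $w+1$ reports at both ends of each phase. Apply Theorem 1 with accuracy $\epsilon\eta/2$ and failure probability $\delta/(|A|+1)$, and use $P_a=\bar P+(P'-\bar P)/\eta$. The last report needed arrives at most $k+w$ steps after the last phase. ∎

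The jitter need not be known in Theorem 1 either, by Lepski's method [12]. Let $\epsilon_L$ be the value of $\epsilon$ at which the theorem's bound equals $\delta/\log_2(2n)$. Run LME for every power of two $L$ with $\epsilon_L\le1$. Select the smallest $L$ whose estimate is within $2\epsilon_{L'}$ of the estimate for each larger $L'$.

To analyze this rule, let $L^*$ be the least power of two allowed by the theorem, and suppose $\epsilon_{L^*}\le1$. With probability at least $1-\delta$, every window $L\ge L^*$ in the list has error at most $\epsilon_L$. Then $L^*$ passes the test, and the selected estimate has error at most $3\epsilon_{L^*}$.

The same method identifies linear systems with bounded noise.

**Corollary 2** *Let $s_{t+1}=Ms_t+\omega_t$ be a stationary linear system. Assume that $M$ has spectral radius below 1 and that the noise is i.i.d., bounded and centered, with positive definite covariance. Let the delays be as in Case I. If $L\ge4w+C'\ln n$ and $L^3/n\to0$, then $M$ can be estimated with error $O(\sqrt{L^3/n})$ in probability. Here $C'$ and the implied constant depend on the system.*

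*Proof* Let $D$ be the stationary covariance and $Q=D^{1/2}M^\top D^{-1/2}$. Since $MDM^\top\prec D$, we have $\|Q\|<1$. Equation (3) holds in the form $C_m=D^{1/2}Q^mD^{1/2}$, so Lemma 1 applies.

Run LME with $\hat x_i=Y_i$ and $\hat D=\frac1n\sum_iY_iY_i^\top$, omitting the term $\mathbf 1\hat\mu^\top$. Expanding $s_t$ in the independent noise terms shows that covariances and fourth cumulants decay geometrically in the span of their time indices. The bias and variance calculations of Lemma 2 therefore apply, and the variance calculation also gives $\hat D-D=O(n^{-1/2})$ in probability. By Lemma 1, the output is a smooth function of $(\hat D,\hat F_0,\hat F_1)$ near the true values, where it equals $M^\top$. ∎

### 4.2 Stream results II: the cube is necessary

LME uses only second moments, so one might hope that a likelihood method would need far fewer reports. In the worst case it does not. The proof of the next theorem is in Appendix A.

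**Theorem 2** *For every integer $w\ge0$ and every $0<\epsilon\le1/2$, there are two stationary four-state chains in $\mathcal C(1/4,1/2)$, and a fixed delay sequence with jitter at most $w$, with the following property. If $n\le c(w+1)^3/\epsilon^2$, then every estimator based on $n$ reports has row error at least $\epsilon/2$, with probability at least $1/3$, on one of the two chains.*

Fix $p\le1/4$ and $g\le1/2$, and suppose $w\ge\ln n$. Theorems 1 and 2 show that the minimax error over $\mathcal C(p,g)$, at confidence $3/4$, has order
$$\min\Big\{1,\sqrt{w^3/n}\Big\}.$$

Neither the gap nor obliviousness can simply be dropped. For the gap, take a deterministic three-cycle and exchange the second and third reports of every triple. The stream is then exactly that of the reversed cycle. For obliviousness, the end of Appendix A gives a short-range, state-dependent reordering that turns one chain of Theorem 2 into the other.

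### 4.3 Efficiently exploring without timestamps

An exploring policy depends on time and on earlier reports, so the states it visits do not form a Markov chain. Lemma 1 is then unavailable. In its place we use the fact that the matrix relating traces to states has a positive semidefinite symmetric part, bounded below by the visit counts, under *every* policy.

For a policy $\pi$, let $N=z_{\min(T,h-1)}$ and $d=\mathbb E^\pi N$. Thus $d(x)$ is the expected number of visits to $x$ in the first $h$ steps.

**Theorem 3** *In Case II, fix any policy $\pi$, action $a$ and number $\iota\ge1$. With probability at least $1-4|S|^2e^{-\iota}$, every solution of (2) based on $m$ probes satisfies*
$$\sum_xd(x)\,\|\hat P_a(x,\cdot)-P_a(x,\cdot)\|_2^2\le\frac{C|S|^2h^3H\iota}{m}.$$

*Proof* Define
$$K=\mathbb E^\pi\sum_{0\le t\le\tau\le\min(T,h-1)}e_{s_t}e_{s_\tau}^\top=\sum_{\tau<h}\gamma^\tau\,\mathbb E^\pi\big[z_\tau e_{s_\tau}^\top\mid T\ge\tau\big].$$
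Termination is independent of the states, with $\Pr[T=\tau]=\gamma^\tau/H$. In a probe, $s_{\sigma+1}$ has law $P_a(s_\sigma,\cdot)$ given the past. Averaging over $\sigma$ therefore gives
$$\mathbb EU=K,\qquad\mathbb EU'=KP_a .$$

Adding $K$ to its transpose counts every ordered pair of distinct times once and every diagonal pair twice. Hence
$$K+K^\top=\mathbb E^\pi[NN^\top]+\operatorname{diag}(d)\succeq\operatorname{diag}(d). \tag{6}$$

The entries of $U$ and $U'$ lie in $[0,b]$, where $b=2h^2H$. By Bernstein's inequality, an average of $m$ independent copies of a variable in $[0,b]$ with mean $\nu$ deviates from $\nu$ by at most
$$\sqrt{2b\nu\iota/m}+b\iota/m, \tag{7}$$
except with probability $2e^{-\iota}$. Apply this to all $2|S|^2$ entries. Row $x$ of either $K$ or $KP_a$ sums to at most $h\,d(x)$. Cauchy–Schwarz then gives
$$\operatorname{err}(x):=\|(\hat U-K)(x,\cdot)\|_1+\|(\hat U'-KP_a)(x,\cdot)\|_1\le2\sqrt{\frac{2|S|bh\,d(x)\iota}{m}}+\frac{2|S|b\iota}{m}.$$

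Let $\Delta=\hat P_a-P_a$, and let $\mathcal E$ be the left side of the claimed inequality. Since $P_a$ is stochastic, the projection in (2) implies $\langle\hat U\hat P_a-\hat U',\Delta\rangle\le0$ in the Frobenius inner product. Also,
$$K\Delta=(\hat U\hat P_a-\hat U')-(\hat U-K)\hat P_a+(\hat U'-KP_a).$$
Right multiplication by a stochastic matrix does not increase the $\ell_1$ norm of a row. Combining these facts with (6) and $\|\Delta(x,\cdot)\|_\infty\le\min\{1,\|\Delta(x,\cdot)\|_2\}$ yields
$$\frac{\mathcal E}{2}\le\langle K\Delta,\Delta\rangle\le\sum_x\operatorname{err}(x)\,\|\Delta(x,\cdot)\|_\infty\le2\sqrt{\frac{2|S|^2bh\iota}{m}\,\mathcal E}+\frac{2|S|^2b\iota}{m}.$$
Solving this inequality gives $\mathcal E\le C|S|^2bh\iota/m$. ∎

The delay laws play no part in this proof. Whichever states a policy visits often, their transition probabilities can be learned. R-max needs no more than this, and Appendix B derives the following guarantee.

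**Theorem 4** *In Case II, let $\epsilon,\delta\in(0,1)$. For every finite MDP and all delay laws $(q_x)$, with probability at least $1-\delta$, Trace R-max returns a policy of value at least $V^*-\epsilon$ after*
$$\tilde O\!\left(\frac{|S|^5|A|}{\epsilon^3(1-\gamma)^9}\right)\ \text{episodes}.$$

The bound counts episodes. It does not count the time spent waiting for reports or the computation. The planning step includes constant-delay planning, which is NP-hard [17].

## 5 Conclusions and future work

A transition model can be learned without reconstructing the order of the observations. For a single stream with a singular-value gap, stationary probabilities bounded below, and oblivious jitter $w$, the cost is a factor $w^3$ in samples up to logarithms, and this factor is necessary. For episodes of geometric length with independent delays, one mark per episode permits exploration of any finite MDP with a sample bound that is free of the delays.

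The main question we leave open lies between these results. Can an arbitrary MDP be explored with polynomially many samples when no report is marked? LME needs the visited states to form a Markov chain, while Trace R-max needs the mark to recover the antisymmetric part of $K$. We have also not treated lost reports, or optimized the dependence on $|S|$, $|A|$, $p$, $g$ and $H$.

## A Appendix: Proof of Theorem 2

Write a state as $(\phi,\psi)\in\{-1,1\}^2$, and define
$$P^+\big((\phi,\psi),(\phi',\psi')\big)=\frac{1+\epsilon\phi\psi'}4,\qquad P^-\big((\phi,\psi),(\phi',\psi')\big)=\frac{1+\epsilon\psi\phi'}4 .$$
Both chains have the uniform stationary distribution and $\|Q\|=\epsilon$. Also $\|P^+-P^-\|_{\rm row}=\epsilon$.

It suffices to show that the two laws of the data are within total variation distance $1/3$. An estimate with error below $\epsilon/2$ identifies the chain, so the two failure probabilities must then sum to at least $2/3$.

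If $w<11$, use a constant delay. Each trajectory law has relative entropy at most $n\epsilon^2$ with respect to independent uniform states, and Pinsker's inequality gives the claim.

Now let $w\ge11$ and $r=\lfloor(w+1)/6\rfloor\ge2$. Divide time into blocks of length $6r$, and deliver all reports of a block $k$ steps after its last step. The jitter is at most $w$. The data reveal no more than the multisets of states in the first $M=\lceil n/(6r)\rceil$ blocks.

*Runs.* Both chains can be generated as follows. Each edge $(t,t+1)$ is independently *linked* with probability $\epsilon$ and *broken* otherwise. Across a broken edge, the next state is uniform. Across a linked edge, $P^+$ sets $\psi_{t+1}=\phi_t$ and $P^-$ sets $\phi_{t+1}=\psi_t$. The other coordinate is a fresh sign.

A *run* is a maximal stretch joined by linked edges. Reversing a $P^+$ run produces a $P^-$ run of the same length, so their multisets have the same law. In particular, the two data laws coincide if $M=1$. We may therefore assume $M\le n/(3r)$.

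*Extra information.* Tell the estimator the status of every edge inside a block. Number the positions of a block $1,\ldots,6r$, and call the edges $(i,i+1)$ with $2r<i<4r$ its *middle edges*. The probability that some block has no broken middle edge is at most
$$M\epsilon^{2r-1}\le2M\epsilon^2/r^2. \tag{8}$$

Condition on the complementary event. Split each block at its first broken middle edge, and reveal the multiset of each of the two parts. Each part touches at most one boundary between blocks.

Consider the modified process in which every boundary edge is broken. Given the interior edges, its parts are independent. By reversal of runs, their multisets have the same joint law $\nu$ under both chains.

Under $P^+$, the original process has density $\prod(1+\epsilon\phi_t\psi_{t+1})$ with respect to the modified one, the product being over boundary edges. The revealed multisets thus have density
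$$\prod_j(1+\epsilon f_jf'_j)$$
with respect to $\nu$. Here $f_j$ is the conditional mean, in the modified process, of the last $\phi$ before boundary $j$ given the multiset of its part. Likewise $f'_j$ is the conditional mean of the first $\psi$ after the boundary.

Under $\nu$, these variables are independent and centered. Bounding relative entropy by $\chi^2$ divergence in each factor, the relative entropy with respect to $\nu$ is at most
$$\epsilon^2\sum_j\mathbb E f_j^2\;\mathbb E f_j'^2. \tag{9}$$

*Hiding one sign.* Consider the part that ends at position $6r$ of a block. Let $J$ consist of $6r$ and those positions $i\in\{4r+1,4r+3,\ldots,6r-1\}$ for which both adjacent edges are broken and $\psi_i=\psi_{6r}$.

In the modified process, the signs $\phi_i$ for $i\in J$ are independent and uniform given the edges and all other coordinates. The multiset depends on these signs only through their sum. Given that sum as well, the conditional mean of $\phi_{6r}$ is their average, whose second moment is $1/|J|$. Jensen's inequality gives
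$$\mathbb E[f_j^2\mid\text{edges}]\le\mathbb E\big[1/|J|\;\big|\;\text{edges}\big].$$

The $r$ candidate positions use disjoint edges, none of them middle edges. Each joins $J$ independently with probability $(1-\epsilon)^2/2\ge1/8$. A binomial variable $X$ with parameters $r,q$ satisfies $\mathbb E[1/(1+X)]\le1/((r+1)q)$. Hence $\mathbb E[1/|J|]\le8/r$.

The same argument bounds $f'_j$, using positions $2,4,\ldots,2r$ of the next block and exchanging $\phi$ with $\psi$. The two bounds depend on disjoint sets of edges. The average of (9) over the edges is therefore at most $64M\epsilon^2/r^2$. By symmetry, the same holds under $P^-$.

By (8), Pinsker's inequality and the triangle inequality, the total variation distance between the two data laws is at most
$$\frac{2M\epsilon^2}{r^2}+2\sqrt{\frac{32M\epsilon^2}{r^2}}.$$
Since $M\le n/(3r)$ and $r\ge(w+1)/12$, this is at most $1/3$ when $n\le c(w+1)^3/\epsilon^2$. ∎

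This construction also shows why obliviousness matters. A channel that reverses every run turns a $P^+$ trajectory into a $P^-$ trajectory. Except with probability $n2^{-w}$, it moves none of the first $n$ reports by more than $w$ positions.

## B Appendix: Proof of Theorem 4

Set
$$h=\Big\lceil H\ln\frac{4H}\epsilon\Big\rceil,\qquad\alpha=\frac{\epsilon}{8h^2},\qquad\theta=\frac{\epsilon}{6h|S|},$$
$$\iota=\ln\frac{C|S|^3|A|h}{\delta},\qquad m=\Big\lceil\frac{C|S|^3h^3H\iota}{\alpha^2\theta}\Big\rceil .$$
Every round but the last makes a new state known. The algorithm therefore uses at most $(|S|+1)|A|m$ episodes, which is the stated bound.

*Estimates.* Decisions before time $h$ depend on a delay $k_t$ only through $\min(k_t,h)$. Let $\bar q_x$ be the law of this truncated delay at state $x$. The delay of the marked report is observable, because $T$ is. For $0\le j\le h$, let $\hat G(x,j)$ be the average of
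$$hH\,\mathbf 1\{T=\sigma,\ s_T=x,\ \min(k_T,h)=j\}$$
over the $m$ probes of one fixed action. Its mean is $d(x)\bar q_x(j)$. Step 5 uses
$$\hat d(x)=\sum_j\hat G(x,j),\qquad\hat q_x=\hat G(x,\cdot)/\hat d(x).$$

Each round uses fresh episodes. By a union bound, with probability at least $1-\delta$, the conclusion of Theorem 3 holds for all actions in all rounds, and (7) holds for every entry of $\hat G$ with $b=hH$. Assume this event. Summing (7) over $j$ gives
$$\|\hat G(x,\cdot)-d(x)\bar q_x\|_1\le\frac\alpha4\max\{d(x),\theta\}.$$
Thus $\hat d(x)\ge2\theta$ implies $d(x)\ge\theta$, and $\hat d(x)<2\theta$ implies $d(x)<3\theta$.

When a state $x$ is declared known, it follows that $\|\hat q_x-\bar q_x\|_1\le\alpha$. Theorem 3 also gives, for every action,
$$\|\hat P_a(x,\cdot)-P_a(x,\cdot)\|_1^2\le\frac{|S|}{\theta}\cdot\frac{C|S|^2h^3H\iota}{m}\le\alpha^2 .$$
The reward of $x$ is known because $x$ has been reported.

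*Values.* Consider the last round. We compare the expected total reward before time $h$ in three models:

- $V_h$ is the value in the true environment.
- $V^+$ is the value in the true environment with the unknown states modified as in Step 2.
- $\hat V$ is the value in the algorithm's model.

Fix any policy. Truncation at time $h$ loses at most $\gamma^hH\le\epsilon/4$.

The last two models can be coupled so that, at each step, their truncated delays or next states disagree with probability at most $\alpha$. Returns lie in $[0,h]$, so $|V^+-\hat V|\le h^2\alpha=\epsilon/8$.

The first two models can be coupled until the first visit to an unknown state, after which the second earns the maximal reward. Therefore
$$V_h\le V^+\le V_h+h\sum_{x\ \rm unknown}d(x).$$
For the returned policy $\pi$, the last term is at most $3h|S|\theta=\epsilon/2$.

Since $\pi$ maximizes $\hat V$, every policy $\pi'$ satisfies
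$$V(\pi')\le V^+(\pi')+\frac\epsilon4\le\hat V(\pi)+\frac{3\epsilon}8\le V^+(\pi)+\frac\epsilon2\le V(\pi)+\epsilon .$$
Taking the supremum over $\pi'$ completes the proof. ∎

## References

1. Bouteiller, Y., Ramstedt, S., Beltrame, G., Pal, C., & Binas, J. (2021). Reinforcement learning with random delays. In *International Conference on Learning Representations*.
2. Boyan, J. A. (2002). Technical update: Least-squares temporal difference learning. *Machine Learning, 49*, 233–246.
3. Bradtke, S. J., & Barto, A. G. (1996). Linear least-squares algorithms for temporal difference learning. *Machine Learning, 22*, 33–57.
4. Brafman, R. I., & Tennenholtz, M. (2002). R-max: A general polynomial time algorithm for near-optimal reinforcement learning. *Journal of Machine Learning Research, 3*, 213–231.
5. Brillinger, D. R. (1975). *Time series: Data analysis and theory*. Holt, Rinehart and Winston.
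6. Chen, M., Bai, Y., Poor, H. V., & Wang, M. (2023). Efficient RL with impaired observability: Learning to act with delayed and missing state observations. In *Advances in Neural Information Processing Systems 36*.
7. Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Annals of Statistics, 19*(3), 1257–1272.
8. Fill, J. A. (1991). Eigenvalue bounds on convergence to stationarity for nonreversible Markov chains, with an application to the exclusion process. *Annals of Applied Probability, 1*(1), 62–87.
9. Huang, T.-K., & Schneider, J. (2013). Learning hidden Markov models from non-sequence data via tensor decomposition. In *Advances in Neural Information Processing Systems 26*.
10. Katsikopoulos, K. V., & Engelbrecht, S. E. (2003). Markov decision processes with delays and asynchronous cost collection. *IEEE Transactions on Automatic Control, 48*, 568–574.
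11. Lee, J. N., Agarwal, A., Dann, C., & Zhang, T. (2023). Learning in POMDPs is sample-efficient with hindsight observability. In *Proceedings of the 40th International Conference on Machine Learning*.
12. Lepski, O. V. (1991). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications, 35*(3), 454–466.
13. Liotet, P., Maran, D., Bisi, L., & Restelli, M. (2022). Delayed reinforcement learning by imitation. In *Proceedings of the 39th International Conference on Machine Learning*.
14. Liu, Q., Netrapalli, P., Szepesvári, C., & Jin, C. (2023). Optimistic MLE: A generic model-based algorithm for partially observable sequential decision making. In *Proceedings of the 55th ACM Symposium on Theory of Computing*.
15. Pike-Burke, C., Agrawal, S., Szepesvári, C., & Grünewälder, S. (2018). Bandits with delayed, aggregated anonymous feedback. In *Proceedings of the 35th International Conference on Machine Learning*.
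16. Rabbat, M. G., Figueiredo, M. A. T., & Nowak, R. D. (2008). Network inference from co-occurrences. *IEEE Transactions on Information Theory, 54*(9), 4053–4068.
17. Walsh, T. J., Nouri, A., Li, L., & Littman, M. L. (2009). Learning and planning in environments with delayed feedback. *Autonomous Agents and Multi-Agent Systems, 18*(1), 83–105.
18. Wolfer, G., & Kontorovich, A. (2021). Statistical estimation of ergodic Markov chain kernel over discrete state space. *Bernoulli, 27*(1), 532–553.
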